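# Model Averaging versus Model Selection for Ordered Nested Linear Models: A Short Proof of the Phase Transition

Claude

*Autonomous unpublished manuscript*

#### ABSTRACT

Xu and Zhang (2025), extending Peng and Yang (2022), established a phase transition in the gain of oracle model averaging (MA) over oracle model selection (MS) for nested linear models. In their setting, the predictor groups are ordered by importance, the important groups have bounded sizes, and each fixed group has non-vanishing importance. The error covariance has eigenvalues bounded away from zero and infinity. Suppose that the number of candidate models is at least a fixed fraction of the optimal model index. Then the relative gain stays away from zero under their slow decay condition and tends to zero under their fast decay condition. We give a short, self-contained proof of this theorem in its full generality. Slow decay is handled by bounding both the gain and the risk at one undersized reference model. Fast decay is handled by a single application of the decay condition. The argument gives an explicit lower bound for the gain and also recovers their comparison of weight sets.

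Some key words: Model averaging, model selection, nested models, oracle risk, phase transition.

## 1 Introduction

Given a list of regression models, model selection (MS) keeps one of the fitted estimators, whereas model averaging (MA) forms a weighted combination of them. Each approach has an optimality theory. Under suitable conditions, Mallows' $C_p$ and cross-validation asymptotically match the best single model (Li, 1987), and Mallows averaging matches the best combination (Hansen, 2007; Wan et al., 2010). To compare the two approaches, one therefore has to compare their oracles.

Peng and Yang (2022) made this comparison for nested models with an orthonormal design, homoscedastic errors and ordered coefficients. They found that MA removes a fixed fraction of the oracle MS risk when the coefficients decay slowly, and a vanishing fraction when they decay fast. Xu and Zhang (2025, Theorem 4) extended this phase transition to general designs, grouped predictors, heteroscedastic and correlated errors, and candidate lists that may stop before the best model.

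Their proof takes about five pages (Section S.1.3 of their supplement). It separates the lists that contain the best model from those that do not. Under slow decay, it determines the order of the oracle risk by a decomposition into geometric blocks and bounds the gain through matrix trace inequalities. Under fast decay, it runs two limiting arguments, one on each side of the best model.

More recently, G. Cui and Yang (2026) characterized the gain through the share of risk carried by coefficients near the noise level. They treat independent homoscedastic errors and the complete list of nested models, so their setting does not include that of Xu and Zhang. To obtain the phase transition from such a criterion, one must also evaluate that share under each decay condition. Non-nested lists are studied by B. Cui and Yang (2026).

The purpose of this paper is to simplify the proof of Xu and Zhang's theorem. The theorem itself is theirs. We work under four of their six assumptions (Assumptions 1–4 below) and invoke none of the results above. Our contributions are as follows.

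- (i) Under slow decay, we fix one model $l$, a constant factor smaller than the best candidate. The gain is at least a multiple of $l$, and the risk of model $l$ is at most a multiple of $l$. It is then irrelevant whether the list contains the best model. One change of variable replaces the block decomposition.
- (ii) Under fast decay, we apply the decay condition once, at the first index where the signal falls below a large multiple of the noise level. This covers both sides of the best model together. The same inequality covers very short lists.
- (iii) The reference model in (i) also gives the comparison with discrete weights in a few lines, without a formula for the discrete oracle risk.

Several ingredients are borrowed. Cumulative weights and termwise minimization of the risk are standard (Hansen, 2014; Peng and Yang, 2022; Xu and Zhang, 2025). Splitting the gain according to a band around the noise level is the idea behind Theorem 1 of G. Cui and Yang (2026). Stepping down from the best model by a factor $k$, and iterating the lower decay bound, both occur in Xu and Zhang's proof, which refers to Peng and Yang for the former. The change of variable is the classical device behind the convergence test of Ermakov (1872).

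Section 2 sets up the model and the questions. Section 3 states the comparison of MS and MA, Section 4 treats other weight sets, and Section 5 concludes. The theorems are proved in the Appendix. Appendices A.1 and A.2 contain the whole proof of the main theorem.

## 2 Model Setting and Questions

Let
$$
\mathbf y=\boldsymbol\mu+\boldsymbol\varepsilon,\qquad \boldsymbol\mu=\mathbf X\boldsymbol\beta,\qquad E(\boldsymbol\varepsilon)=\mathbf 0,\qquad \operatorname{Cov}(\boldsymbol\varepsilon)=\boldsymbol\Omega ,
$$
where $\mathbf X$ is an $n\times p_n$ matrix of full column rank and $\boldsymbol\Omega$ is positive definite. We treat $\mathbf X$ as fixed. For random regressors, read all moments conditionally on $\mathbf X$. The proofs then apply to each outcome at which the assumptions hold, which gives the almost sure versions of the results.

Fix integers $0=\nu_0<\nu_1<\dots<\nu_{q_n}=p_n$. Let $\mathbf P_m$ be the orthogonal projection onto the span of the first $\nu_m$ columns of $\mathbf X$, with $\mathbf P_0=\mathbf 0$. The candidates are models $1,\dots,M_n$, where $2\le M_n\le q_n$. The risks of MS and MA are
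$$
R_n^{\rm MS}(m)=E\|\mathbf P_m\mathbf y-\boldsymbol\mu\|^2,\qquad
R_n^{\rm MA}(\mathbf w)=E\Big\|\sum_{m=1}^{M_n}w_m\mathbf P_m\mathbf y-\boldsymbol\mu\Big\|^2 .
$$
Let $m_n^*$ and $m_n^{**}$ be the smallest minimizers of $R_n^{\rm MS}$ over $\{1,\dots,M_n\}$ and $\{1,\dots,q_n\}$, respectively. Let $\mathbf w_n^*$ minimize $R_n^{\rm MA}$ over the simplex $\mathcal W_n=\{\mathbf w\in[0,1]^{M_n}:\sum_m w_m=1\}$. The oracle gain is
$$
\Delta_n=R_n^{\rm MS}(m_n^*)-R_n^{\rm MA}(\mathbf w_n^*).
$$
Further, let $\widetilde{\mathbf w}_n^*$ minimize $R_n^{\rm MA}$ over the hypercube $[0,1]^{M_n}$ (Ando and Li, 2014). For a fixed positive integer $N$, let $\mathbf w_{n,N}^*$ minimize it over the set $\mathcal W_n(N)$ of points in $\mathcal W_n$ whose coordinates are multiples of $1/N$ (Hansen, 2007).

Xu and Zhang (2025) address four questions, of which Q2 is the central one.

- Q1. Do the two oracle risks have the same order?
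- Q2. When does $\Delta_n/R_n^{\rm MS}(m_n^*)$ stay away from zero?
- Q3. How much is gained by enlarging the simplex to the hypercube?
- Q4. How much is lost by using discrete weights?

Limits are taken as $n\to\infty$. We write $a_n\asymp b_n$ if $a_n/b_n$ is eventually bounded away from zero and infinity, and $a_n\sim b_n$ if $a_n/b_n\to1$.

## 3 Comparison of MS and MA

### 3.1 Grouped Variable Importance

Xu and Zhang measure the importance of the $m$th group by
$$
\theta_{n,m}=\frac{\boldsymbol\mu^\top(\mathbf P_m-\mathbf P_{m-1})\boldsymbol\mu}{n\operatorname{tr}\{(\mathbf P_m-\mathbf P_{m-1})\boldsymbol\Omega\}},\qquad m=1,\dots,q_n .
$$
We set $\theta_{n,m}=0$ for $m>q_n$ and let $d_n=\max\{m:\theta_{n,m}>0\}$. The first three assumptions are required for all sufficiently large $n$.

**Assumption 1.** The eigenvalues of $\boldsymbol\Omega$ lie in $[c_1,c_2]$, for constants $0<c_1\le c_2<\infty$.

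**Assumption 2.** $\theta_{n,m}$ is non-increasing in $m$.

**Assumption 3.** $\nu_m-\nu_{m-1}\le V$ for all $m\le d_n$, where $V$ is a constant.

**Assumption 4.** $\liminf_{n\to\infty}\theta_{n,m}>0$ for each fixed $m$.

These correspond to Assumptions 2–5 of Xu and Zhang. We do not need their bound on $\|\boldsymbol\mu\|^2/n$, their assumption on the shape of the risk curve, or uniqueness of the minimizers.

### 3.2 Comparison of the Two Oracles

**Theorem 1** (Answer to Question Q1). *Under Assumption 2, $0\le\Delta_n\le R_n^{\rm MS}(m_n^*)/2$ for all sufficiently large $n$.*

The answer to Q2 depends on the length of the list and on the decay of $\theta_{n,m}$.

**Condition M1** (Short list). $M_n/m_n^{**}\to0$.

**Condition M2** (Long list). $M_n\ge\underline c\,m_n^{**}$ for some constant $\underline c\in(0,1]$ and all sufficiently large $n$.

**Condition A1** (Slow decay). There are constants $k>1$ and $0<\delta\le\eta<1/k$ with the following property. Every integer sequence $l_n\to\infty$ eventually satisfies
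$$
\theta_{n,\lfloor kl_n\rfloor}\le\eta\,\theta_{n,l_n}. \tag{3.1}
$$
If in addition $l_n\le t_n:=\lceil(m_n^{**}+1)/k\rceil$, then it also eventually satisfies
$$
\theta_{n,\lfloor kl_n\rfloor}\ge\delta\,\theta_{n,l_n}. \tag{3.2}
$$

**Condition A2** (Fast decay). For all constants $k>1$ and $a>0$, every integer sequence $l_n\to\infty$ eventually satisfies $\theta_{n,\lfloor kl_n\rfloor}\le a\,\theta_{n,l_n}$.

**Theorem 2** (Answer to Question Q2). *Let Assumptions 1–4 hold.*

*(i) Under Condition M1 or Condition A2, $\Delta_n=o\{R_n^{\rm MS}(m_n^*)\}$.*

*(ii) Under Conditions M2 and A1, $\Delta_n\asymp R_n^{\rm MS}(m_n^*)$. More precisely, fix any integer $j$ with $k^j>2/\underline c$. Then, for all sufficiently large $n$,*
$$
\frac{c_1}{c_2V}\,(1+\delta^{-j})^{-1}\Big(1+\frac{k-1}{1-k\eta}\,\delta^{-j}\Big)^{-1}
\le\frac{\Delta_n}{R_n^{\rm MS}(m_n^*)}\le\frac12 . \tag{3.3}
$$

Theorem 2 contains Theorems 3 and 4 of Xu and Zhang (2025). Their two examples illustrate it. Take $\mathbf X^\top\mathbf X=n\mathbf I$, $\boldsymbol\Omega=\sigma^2\mathbf I$, $\nu_m=m$ and $p_n=n-1$, so that $\theta_{n,m}=\beta_m^2/\sigma^2$. If $\beta_m=m^{-\alpha}$ with $\alpha>1/2$, Condition A1 holds with $k=2$ and $\delta=\eta=4^{-\alpha}$. If $\beta_m=e^{-cm}$ with $c>0$, Condition A2 holds.

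**Remark 1** (Range of the decay conditions). Xu and Zhang state Conditions A1 and A2 through the ratio $\theta_{n,\lfloor kl_n\rfloor}/\theta_{n,l_n}$, with no restriction on $l_n$, so their conditions imply ours. Some restriction must be intended, because (3.2) fails at $l_n=d_n$. We require (3.2) only up to $t_n$, the index at which their own proof applies it.

One might instead assume the ratio conditions only when $\lfloor kl_n\rfloor\le d_n$. Condition A2 and (3.1) are then unchanged, and (3.2) follows provided that $\lfloor kt_n\rfloor\le d_n$. This proviso is tacit in their proof and cannot be dropped.

To see this, take $\boldsymbol\Omega=\mathbf I$, $\nu_m=m$, $r=2\lfloor n^{1/4}\rfloor$ and $M_n=q_n=r+1$. Let $\theta_{n,m}=m^{-2}$ for $m\le r$ and $\theta_{n,r+1}=1/(2n)$. Then $\theta_{n,2l}/\theta_{n,l}=1/4$ whenever $2l\le d_n$. However, (A.3) below gives $\Delta_n\le r^3/n+1=O(1)$ and $R_n^{\rm MS}(m_n^*)\ge r\to\infty$.

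## 4 Comparison of Weight Sets

The same argument yields the conclusions of Theorems 5 and 6 of Xu and Zhang (2025).

**Theorem 3** (Answers to Questions Q3 and Q4). *Let Assumptions 1–4 hold, fix $N$, and put $D_n=R_n^{\rm MA}(\mathbf w_{n,N}^*)-R_n^{\rm MA}(\mathbf w_n^*)$.*

*(i) $R_n^{\rm MA}(\mathbf w_n^*)-R_n^{\rm MA}(\widetilde{\mathbf w}_n^*)=o\{R_n^{\rm MA}(\mathbf w_n^*)\}$.*

*(ii) $0\le D_n\le R_n^{\rm MS}(m_n^*)/(2N)$ for all sufficiently large $n$.*

*(iii) Under Condition M1 or Condition A2, $D_n=o\{R_n^{\rm MA}(\mathbf w_n^*)\}$. Under Conditions M2 and A1, $D_n\asymp R_n^{\rm MA}(\mathbf w_n^*)$.*

## 5 Conclusion

Each hypothesis in the phase transition has a single role in the proof. The lower bound in Condition A1 keeps the signal-to-noise ratio of the reference model bounded. Condition M2 makes the model with twice its index a candidate. The upper bound in Condition A1 controls its bias. Condition A2 leaves only $o(m_n^{**})$ groups near the noise level.

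The argument concerns oracle risks and relies on the ordering in Assumption 2. For unordered coefficients with homoscedastic errors, see G. Cui and Yang (2026).

## Appendix

Throughout, $n$ is sufficiently large. Suppressing $n$, write
$$
\mathbf Q_m=\mathbf P_m-\mathbf P_{m-1},\qquad v_m=\operatorname{tr}(\mathbf Q_m\boldsymbol\Omega),\qquad s_m=n\theta_{n,m},\qquad R=R_n^{\rm MS}(m_n^*).
$$
For $m\le q_n$, $s_m=\|\mathbf Q_m\boldsymbol\mu\|^2/v_m$ is the signal-to-noise ratio of group $m$. The sequence $s_m$ is non-increasing and vanishes for $m>d_n$.

### A.1 Proof of Theorem 1

The $\mathbf Q_m$ are mutually orthogonal projections, and $\sum_m\mathbf Q_m\boldsymbol\mu=\boldsymbol\mu$. For $\mathbf w\in\mathbb R^{M_n}$, put $\gamma_m=\sum_{i=m}^{M_n}w_i$, which is zero for $m>M_n$. The estimation error of MA is $\sum_m\mathbf Q_m\{\gamma_m\boldsymbol\varepsilon-(1-\gamma_m)\boldsymbol\mu\}$, so
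$$
R_n^{\rm MA}(\mathbf w)=\sum_{m=1}^{q_n}v_m\{\gamma_m^2+s_m(1-\gamma_m)^2\}. \tag{A.1}
$$
The simplex corresponds to $1=\gamma_1\ge\dots\ge\gamma_{M_n}\ge0$, and MS to those sequences with values in $\{0,1\}$. In both cases only the terms $2\le m\le M_n$ can vary. Completing the square gives
$$
\gamma^2+s_m(1-\gamma)^2=\frac{s_m}{1+s_m}+(1+s_m)(\gamma-\gamma_m^*)^2,\qquad \gamma_m^*=\frac{s_m}{1+s_m}. \tag{A.2}
$$
The minimum over real $\gamma$ is attained at $\gamma_m^*$. The minimum over $\{0,1\}$ is $\min(1,s_m)$, attained at $\mathbf 1\{s_m>1\}$. Both minimizers lie in $[0,1]$ and are non-increasing in $m$, so both are feasible. Hence
$$
\Delta_n=\sum_{m=2}^{M_n}v_m\min(1,s_m)\cdot\frac{\min(1,s_m)}{1+s_m},
\qquad
R\ge\sum_{m=1}^{q_n}v_m\min(1,s_m). \tag{A.3}
$$
The fraction in (A.3) lies in $[0,1/2]$, which proves the theorem. ∎

### A.2 Proof of Theorem 2

By (A.1) applied to the full list,
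$$
R_n^{\rm MS}(l)=\sum_{m\le l}v_m+\sum_{l<m\le q_n}v_ms_m .
$$
Thus $m_n^{**}$ is the last index with $s_m>1$, and $m_n^{**}\to\infty$ by Assumption 4. Since $\mathbf Q_m$ has rank $\nu_m-\nu_{m-1}$, Assumptions 1 and 3 together with (A.3) give
$$
c_1\le v_m\le c_2V\quad(m\le d_n),\qquad R\ge c_1m_n^{**}. \tag{A.4}
$$

**Part (i).** Fix $\tau\in(0,1)$, and let $B$ be the number of indices $m\le M_n$ with $\tau<s_m\le1/\tau$. Each of them contributes at most $c_2V$ to $\Delta_n$. For every other index, the fraction in (A.3) is at most $\tau$. Therefore
$$
\frac{\Delta_n}{R}\le\tau+\frac{c_2V}{c_1}\cdot\frac{B}{m_n^{**}}. \tag{A.5}
$$

Under Condition M1, $B\le M_n=o(m_n^{**})$.

Under Condition A2, let $l$ be the first index with $s_l\le1/\tau$. Then $l\le m_n^{**}+1$, and $l\to\infty$ by Assumption 4. Condition A2 gives $s_{\lfloor(1+\tau)l\rfloor}\le\tau^2s_l\le\tau$. Every index counted by $B$ therefore satisfies $l\le m<\lfloor(1+\tau)l\rfloor$, so $B\le\tau(m_n^{**}+1)$.

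In both cases (A.5) gives $\limsup\Delta_n/R\le(1+c_2V/c_1)\tau$. Now let $\tau\downarrow0$.

**Part (ii).** *The reference model.* Put $l_0=m_n^{**}+1$ and $l_i=\lceil l_{i-1}/k\rceil$ for $i=1,\dots,j$. For these $i$, we have $l_i\le t_n$ and $l_i\sim k^{-i}m_n^{**}\to\infty$. Since $\lfloor kl_i\rfloor\ge l_{i-1}$, (3.2) gives $\delta s_{l_i}\le s_{l_{i-1}}$. As $s_{l_0}\le1$ and $2k^{-j}<\underline c$, the index $l=l_j$ satisfies
$$
s_l\le\delta^{-j},\qquad 2l\le\underline c\,m_n^{**}\le\min(M_n,m_n^{**}). \tag{A.6}
$$

*The gain.* Keep only the terms $l<m\le2l$ in (A.3). They have $1<s_m\le s_l$, so
$$
\Delta_n\ge\sum_{m=l+1}^{2l}\frac{v_m}{1+s_m}\ge\frac{c_1\,l}{1+\delta^{-j}}. \tag{A.7}
$$

*The risk.* Inequality (3.1) holds simultaneously at all indices $m\ge l$: apply it to a sequence that maximizes $s_{\lfloor km\rfloor}-\eta s_m$ over $m\ge l$ for each $n$. By monotonicity,
$$
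s_{\lfloor ku\rfloor}\le s_{\lfloor k\lfloor u\rfloor\rfloor}\le\eta\,s_{\lfloor u\rfloor}\qquad\text{for all real }u\ge l. \tag{A.8}
$$
The finite sum $T=\sum_{m\ge l}s_m=\int_l^\infty s_{\lfloor u\rfloor}\,du$ therefore satisfies
$$
T=\int_l^{kl}s_{\lfloor u\rfloor}\,du+k\int_l^\infty s_{\lfloor ku\rfloor}\,du\le(k-1)\,l\,s_l+k\eta\,T .
$$
Since $k\eta<1$ and model $l$ is a candidate,
$$
R\le R_n^{\rm MS}(l)\le c_2V(l+T)\le c_2V\Big(1+\frac{k-1}{1-k\eta}\,\delta^{-j}\Big)\,l. \tag{A.9}
$$
Dividing (A.7) by (A.9) gives the lower bound in (3.3). The upper bound is Theorem 1. ∎

### A.3 Proof of Theorem 3

By Theorem 1 and (A.4), $R_n^{\rm MA}(\mathbf w_n^*)\asymp R\to\infty$.

**Part (i).** At $\mathbf w_n^*$, the terms $2\le m\le M_n$ of (A.1) already take their unconstrained minima. The terms $m>M_n$ do not depend on $\mathbf w$. Enlarging the weight set can therefore save at most the first term, $v_1\le c_2V$.

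**Part (ii).** By (A.1) and (A.2), every $\mathbf w\in\mathcal W_n$ satisfies
$$
R_n^{\rm MA}(\mathbf w)-R_n^{\rm MA}(\mathbf w_n^*)=\sum_{m=2}^{M_n}v_m(1+s_m)(\gamma_m-\gamma_m^*)^2. \tag{A.10}
$$
Such a $\mathbf w$ lies in $\mathcal W_n(N)$ exactly when every $\gamma_m$ is a multiple of $1/N$. For $2\le m\le M_n$, round $\gamma_m^*$ to the nearest such multiple, with ties rounded up. This preserves monotonicity.

The rounding error is at most $1/(2N)$. It is also at most $\min(\gamma_m^*,1-\gamma_m^*)=\min(1,s_m)/(1+s_m)$. The $m$th term of (A.10) is thus at most $v_m\min(1,s_m)/(2N)$, and (A.3) gives the claim.

**Part (iii).** Since $\mathcal W_n(N)$ contains the vertices of the simplex, $D_n\le\Delta_n$. This gives the first statement and the upper bound in the second.

For the lower bound, fix an integer $h\ge0$ with $\eta^{-h}\ge2N-1$. Take the reference model $l$ of Appendix A.2 with $k^j>2k^h/\underline c$. Then $2k^hl\le m_n^{**}$, and $h$ applications of (A.8) give
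$$
1<s_{\lfloor2k^hl\rfloor}\le\eta^hs_{2l}.
$$
For $l<m\le2l$, it follows that $1-\gamma_m^*=1/(1+s_m)\le1/(2N)$. No multiple of $1/N$ is then closer to $\gamma_m^*$ than $1$ is. By (A.10),
$$
D_n\ge\sum_{m=l+1}^{2l}\frac{v_m}{1+s_m}.
$$
By (A.7) and (A.9), this sum is at least a positive constant times $R$. ∎
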